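# Blind Spatial Signature Identifiability Beyond Kruskal's Condition via Staircase User Power Loading

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies blind identification of $M$ spatial signatures from the exact covariance matrices of $P$ power-loaded subblocks. The signatures are assumed only to have Kruskal rank at least $k$, in which case Kruskal's condition admits at most $k+P/2-1$ users. A deterministic identifiability condition is proved that contains Kruskal's condition for this model and depends on an echelon form of the power matrix. For $P=2q$, it yields one explicit loading that identifies every such set of $k+(q-1)\lfloor (k-1)/q\rfloor$ signatures. Conversely, no loading serves all such signatures if $M>2k-1-(2k-2)/P$. For $P=2q$, the optimal number of users is determined exactly when $k\equiv0,1,2\pmod q$, and to within $q-3$ otherwise. An algebraic estimator is given, and the exact worst-case threshold for local identifiability under random loading is found for $P\ge4$.**

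***Index Terms*—Blind spatial signature estimation, Kruskal rank, parallel factor analysis, power loading.**

## I. INTRODUCTION

A base station with $K$ antennas can separate uplink users once it knows their spatial signatures. Rong, Vorobyov, Gershman, and Sidiropoulos [1] obtain these signatures without training by letting the $M$ users vary their powers over $P$ subblocks. The subblock covariance matrices then follow a parallel factor (PARAFAC) model with signature matrix $\mathbf A$ and power matrix $\mathbf P$. Both identifiability theorems of [1] rest on Kruskal's condition [2], [3]

$$2k_{\mathbf A}+k_{\mathbf P}\ge 2M+2, \tag{1}$$

where $k_{\mathbf A}$ and $k_{\mathbf P}$ are Kruskal ranks. Under (1), each user in excess of $k_{\mathbf A}$ costs two more subblocks.

Condition (1) cannot be improved for general arrays in terms of Kruskal ranks alone [4], and finer deterministic criteria have therefore been sought. The compound-matrix conditions of [5] relax (1), but they need $M\le K+P-2$. The Lovitz–Petrov theorem [6] uses ranks of column subsets, but it needs $M\le K+P/2-1$. Recent work adds a polynomial-time algorithm [7] and a border rank theorem [8] without enlarging this range of uniqueness.

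Another approach assumes generic signatures, and it allows far more users [9], [10]. However, the signatures are set by the array and the channel. The excluded null set may contain all line-of-sight signatures of a uniform linear array (ULA).

Closest to the present work are the uniqueness theorems of Koiran [11] and of Kothari, Moitra, and Wein [12]. The former reaches $4K/3$ terms with four slices. The latter reaches $(2-\epsilon)K$ terms for large $K$, with a number of slices that depends on $\epsilon$. Their hypotheses are joint rank conditions on the factors and are verified for generic factors. Thus, they do not provide a power matrix that is safe for all signatures of a given Kruskal rank.

In this paper, we construct such power matrices. We replace $k_{\mathbf P}$ in (1) by the step lengths of an echelon form of $\mathbf P$, and no factor needs to be generic. With four subblocks, the guaranteed number of users grows from $k_{\mathbf A}+1$ to $\lfloor(3k_{\mathbf A}-1)/2\rfloor$, which is optimal.

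The proof uses the Koszul flattenings of Landsberg and Ottaviani [13]. Recovering two factors from the image of a flattening is an idea of [12], and several flattenings are combined in [14] to certify a particular decomposition. We use the flattenings of all projections along one direction. The directions in which they degenerate are controlled through the echelon form, and the Buchsbaum–Eisenbud criterion [15] then gives uniqueness.

Section II states the data model, and Section III introduces staircase loading. Section IV contains the identifiability theorems. An estimator is described in Section V, and upper bounds are derived in Section VI. Sections VII and VIII give examples and conclusions. The longer proofs are in the appendixes.

## II. DATA MODEL

As in [1], the array output is $y(n)=\mathbf As(n)+v(n)$, where $\mathbf A=[a_1,\dots,a_M]\in\mathbb C^{K\times M}$ is constant over the block. The user signals are uncorrelated with each other and with the white noise $v(n)$, whose variance is known. User $m$ has power $\nu_m(p)>0$ in subblock $p$. After the noise term is removed, the covariance matrices are

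$$\mathbf R(p)=\sum_{m=1}^M\nu_m(p)\,a_ma_m^H,\qquad p=1,\dots,P. \tag{2}$$

The power matrix $\mathbf P=[\nu_1,\dots,\nu_M]$ has $(p,m)$th entry $\nu_m(p)$. We assume throughout that $M\ge2$ and that the matrices (2) are known exactly.

## III. PARAFAC MODEL AND STAIRCASE LOADING

The matrices (2) are the slices of the array

$$\underline{\mathbf R}=\sum_{m=1}^M a_m\otimes a_m^*\otimes\nu_m. \tag{3}$$

A sum of $M$ rank-one arrays is *unique* if every decomposition of it into at most $M$ complex rank-one arrays consists of the same $M$ terms. The model is *identifiable* if (3) is unique. In particular, $\mathbf A$ and $\mathbf P$ are then determined up to permutation and scaling of columns.

The Kruskal rank $k_{\mathbf A}$ is the largest $k$ such that any $k$ columns of $\mathbf A$ are independent.

*Definition 1:* Let $M\ge k$. A $P\times M$ power matrix is *$k$-universal* if the model is identifiable for every $\mathbf A$ with $k_{\mathbf A}\ge k$.

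*Definition 2:* Let $\mathbf C$ have $d$ rows and nonzero columns. The *level* of a column is the position of its last nonzero entry. The *profile* of $\mathbf C$ is $(s_1,\dots,s_d)$, where $s_p$ is the number of columns of level $p$. The profile is *$(q,k)$-admissible* if any $q$ of the entries $s_2,\dots,s_d$ sum to at most $k$, and to at most $k-1$ whenever they include $s_2$ or $s_3$.

Note that $k_{\mathbf C}\ge2$ forces $s_1\le1$.

Any profile of length $2q$ with $s_1\le1$ can be realized as follows. Divide the users into groups $S_1,\dots,S_{2q}$ of sizes $s_1,\dots,s_{2q}$, and set

$$\nu_m(p)=\begin{cases}\rho_m(1+\delta_m),& p\ge2\text{ and }m\in S_p,\\ \rho_m,&\text{otherwise.}\end{cases} \tag{4}$$

Here, the nominal powers $\rho_m>0$ are arbitrary, and the increments $\delta_m>0$ are distinct within each group. We call (4) *staircase loading*. Each user raises its power in at most one subblock, by an amount that may be arbitrarily small.

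Subtract the first row of (4) from rows $2,\dots,2q$. The column of a user in $S_p$ becomes $\rho_m(e_1+\delta_me_p)$ for $p\ge2$, and $\rho_me_1$ for $p=1$, where the $e_p$ are the unit vectors. These columns are pairwise nonproportional and have the prescribed profile.

## IV. PARAFAC MODEL IDENTIFIABILITY

The main result is the following deterministic condition.

***Theorem 1:*** Let $q\ge1$. Suppose that, for some $2q\times P$ matrix $\mathbf H$, the matrix $\mathbf C=\mathbf{HP}$ satisfies $k_{\mathbf C}\ge2$ and has a $(q,k_{\mathbf A})$-admissible profile. Then, the model is identifiable.

*Proof:* See Appendix A. ■

Theorem 1 contains [1, Th. 1]. Indeed, assume (1) and put $q=M-k_{\mathbf A}+1$, so that $2q\le k_{\mathbf P}$. For generic $\mathbf H$, any $2q$ columns of $\mathbf{HP}$ are independent. Row operations turn the first $2q$ columns into the identity matrix, and the remaining columns then have no zero entries. The profile is $(1,\dots,1,M-2q+1)$. Any $q$ of its entries sum to at most $M-q=k_{\mathbf A}-1$.

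Thus, Kruskal's condition corresponds to a very uneven profile, and balanced profiles admit more users. Define

$$\mu(k,q)=\begin{cases}2k-1-k/q,& q\ge2\text{ and }q\mid k,\\[2pt] k+(q-1)\left\lfloor\dfrac{k-1}{q}\right\rfloor,&\text{otherwise.}\end{cases} \tag{5}$$

Where the first expression applies, it is at least as large as the second.

***Theorem 2:*** Let $q\ge1$, $P\ge2q$, and $2\le k\le M\le\mu(k,q)$.

- a) Staircase loading, with group sizes depending only on $k$, $q$, and $M$, is $k$-universal.
- b) For each fixed $\mathbf A$ with $k_{\mathbf A}\ge k$, the model is identifiable for Lebesgue-almost every $\mathbf P$.

*Proof:* Write $k-1=qg+r$ with $0\le r<q$. In the second case of (5), take the profile

$$(1,\;g+r,\;g,\dots,g)$$

of length $2q$. Any $q$ of its last $2q-1$ entries sum to at most $qg+r=k-1$. In the first case, $k=q(g+1)$, and we take

$$(1,\;g,\;g,\;g+1,\dots,g+1).$$

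Each profile is $(q,k)$-admissible and has total $\mu(k,q)$. Admissibility is preserved when entries are lowered to make the total $M$. Theorem 1 now gives a).

For $q=1$, b) follows from (1). For $q\ge2$, consider the complex $2q\times M$ matrices $\mathbf C$ for which $k_{\mathbf C}\ge2$ and both $(\mathbf A,\mathbf C)$ and $(\mathbf A^*,\mathbf C)$ are $q$-regular in the sense of Appendix A. They form a Zariski-open set, which is nonempty by Lemma 2 and the profiles above. The first $2q$ rows of almost every real $\mathbf P$ therefore lie in this set. These are the only properties of $\mathbf C$ used in the last step of Appendix A, so b) follows. ■

The range of part b) contains that of [1, Th. 2], which is $2k+\min(P,M)\ge2M+2$ with $k=\min(K,M)$. In that range, $q=M-k+1$ satisfies $2q\le P$ and $q\le k-1$, so $\mu(k,q)\ge k+q-1=M$.

## V. ESTIMATOR

The proof of Theorem 1 is constructive. Let $E=\mathbb C^d$. For $0\ne z\in E$, put $E_z=E/\mathbb Cz$, and let a subscript $z$ denote reduction modulo $z$. For an array $T=\sum_m a_m\otimes b_m\otimes c_m$ with $c_m\in E$, the Koszul flattening [13] of $T_z$ is the linear map

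$$\Phi_z:\ \beta\otimes\eta\ \longmapsto\ \sum_m\beta(b_m)\,a_m\otimes(c_{m,z}\wedge\eta). \tag{6}$$

Here, $\beta$ is a linear functional, and $\eta$ lies in the exterior power $\Lambda^{q-1}E_z$. The map depends on $T$ but not on its decomposition.

Assume the hypotheses of Theorem 1 with $q\ge2$, and put $d=2q$. Let $T=\sum_m a_m\otimes a_m^*\otimes c_m$ be obtained by applying $\mathbf H$ to the third mode of (3).

- **Step 1:** Draw $dK$ independent Gaussian vectors $z$. Find a basis $X_1,\dots,X_M$ of the space of $K\times d$ matrices $X$ that satisfy $X_z\wedge\Lambda^{q-1}E_z\subset\operatorname{im}\Phi_z$ for every drawn $z$.
- **Step 2:** Repeat Step 1 for the array $\sum_i e_i\otimes X_i$, using $dM$ vectors. This gives $M\times d$ matrices $Y_1,\dots,Y_M$.
- **Step 3:** For Gaussian $\ell_1,\ell_2\in E$, form $\mathbf G_i=[Y_1\ell_i,\dots,Y_M\ell_i]$. Compute an eigenvector matrix $\mathbf U$ of $\mathbf G_1\mathbf G_2^{-1}$.
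- **Step 4:** Take a nonzero column of $\sum_i[\mathbf U^{-1}]_{m,i}X_i$ as the $m$th signature.

For exact covariances, this returns $\mathbf A$ up to permutation and scaling with probability one. By Lemmas 3 and 4 in Appendix A, every matrix in the span of the $a_mc_m^T$ passes the test of Step 1, while a fixed matrix outside it fails almost surely. Each draw therefore lowers the dimension until this span is reached. Hence, $X_i=\sum_m u_{i,m}a_mc_m^T$ with $[u_{i,m}]$ invertible.

Likewise, the $Y_i$ span the same space as the $u_mc_m^T$, where $u_m$ is the $m$th column of $[u_{i,m}]$. Step 3 is the classical eigenvalue method [16]. The eigenvalues $c_m^T\ell_1/c_m^T\ell_2$ are almost surely distinct, and the eigenvectors are the $u_m$. For fixed $q$, all matrices involved have size polynomial in $K$ and $M$.

## VI. UPPER BOUNDS ON THE NUMBER OF USERS

We now show that the loading of Theorem 2 leaves little or no room for improvement. The obstruction comes from the $k$-sensor ULA signatures

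$$a(x)=[1,w,\dots,w^{k-1}]^T,\qquad w=\frac{x+\mathrm i}{x-\mathrm i},\quad x\in\mathbb R.$$

Any $k$ of these with distinct $x$ are independent. The next argument is of the classical Prony–Sylvester type.

*Proposition 1:* Let $M\ge k\ge2$, $t=2k-1-M$, and $a_m=a(x_m)$ with distinct $x_m$. Suppose that the system

$$\sum_{m=1}^M\lambda_m\nu_m(p)x_m^i=0,\qquad 1\le p\le P,\quad 0\le i<t, \tag{7}$$

has a nonzero real solution, as it does when $t\le0$. Then, (2) has other decompositions, with ULA signatures and positive powers, arbitrarily close to the given one.

*Proof:* For a polynomial $u$, put

$$L_p(u)=\sum_m\nu_m(p)(1+x_m^2)^{1-k}u(x_m).$$

The entries of $(1+x^2)^{k-1}a(x)a(x)^H$ are polynomials of degree $2k-2$. Thus, $\mathbf R(p)$ depends only on the values of $L_p$ in degrees up to $2k-2$.

Let $h$ have degree less than $M$ and satisfy $h(x_m)=\lambda_m(1+x_m^2)^{k-1}$. For small real $\epsilon\ne0$, the polynomial $f_\epsilon=\prod_m(x-x_m)+\epsilon h$ has distinct real roots $\bar x_m$ near the $x_m$. The two sets of roots differ because $h\ne0$. Let $l_m$ be the Lagrange polynomials of the nodes $\bar x_m$.

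Every $u$ of degree at most $2k-2$ can be written as $u=f_\epsilon v+\sum_m u(\bar x_m)l_m$, where $v=0$ or $\deg v<t$. By (7), $L_p(f_\epsilon v)=0$, and so $L_p(u)=\sum_mL_p(l_m)u(\bar x_m)$. The signatures $a(\bar x_m)$ and the powers $(1+\bar x_m^2)^{k-1}L_p(l_m)$ therefore reproduce (2). These powers tend to $\nu_m(p)>0$ as $\epsilon\to0$. ■

***Theorem 3:*** Let $M\ge k\ge2$. Every $k$-universal $P\times M$ power matrix satisfies

$$M\le 2k-1-\frac{2k-2}{P}. \tag{8}$$

If $P=2q$ and $k\equiv0,1$, or $2\pmod q$, the largest $M$ for which a $k$-universal matrix exists is exactly

$$\mu(k,q)=2k-1-\left\lceil\frac{k-1}{q}\right\rceil. \tag{9}$$

For the other residues of $k$, the largest such $M$ lies between $\mu(k,q)$ and $\mu(k,q)+q-3$.

*Proof:* Suppose that two columns of $\mathbf P$ are proportional. The two users then enter (2) through a single matrix of rank two, which can be split in infinitely many ways. Hence, a universal $\mathbf P$ has $k_{\mathbf P}\ge2$.

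We can therefore choose a basis $\ell_1,\dots,\ell_P$ of real linear functionals such that the numbers

$$x_m=\ell_2(\nu_m)/\ell_1(\nu_m)$$

are defined and distinct. Take $a_m=a(x_m)$. By Proposition 1, $t\ge1$ and (7) has only the zero solution.

Write (7) in the basis $\ell_1,\dots,\ell_P$. For $0\le i\le t-2$, the equation indexed by $(\ell_2,i)$ is the same as the one indexed by $(\ell_1,i+1)$. Hence, $M\le Pt-(t-1)$, which is (8).

Now let $P=2q$ and $k-1=qg+r$ with $0\le r<q$. The integer part of the bound (8) is $2k-1-g$ if $r=0$, and $2k-2-g$ otherwise. By (5), it equals $\mu(k,q)$ when $r$ is $0$, $1$, or $q-1$. In the remaining cases, $\mu(k,q)=2k-1-g-r$, and the gap is $r-1\le q-3$. Theorem 2a) completes the proof. ■

In particular, (9) holds for every $k\ge2$ when $P=2$, $4$, or $6$. The result can also be read as a bound on the number of subblocks.

*Corollary 1:* Let $k<M\le2k-2$ and $t=2k-1-M$. The least $P$ for which a $k$-universal matrix exists satisfies

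$$\frac{2k-2}{t}\le P\le\frac{4k-4}{t}.$$

The lower bound is attained if $t$ divides $k-1$.

*Proof:* The lower bound is (8). If $q=(k-1)/t$ is an integer, then $\mu(k,q)=M$. In general, take $g=\lceil t/2\rceil$ and $q=\lfloor(k-1)/g\rfloor$. Then, $2q\le(4k-4)/t$ and $\mu(k,q)\ge k+(q-1)g\ge2k-2g\ge M$. ■

In Theorem 3, the signatures are chosen after the loading. If they are fixed first, as in Theorem 2b), a different ceiling applies. Call the model *locally identifiable* if the differential of

$$(\mathbf A,\mathbf B,\mathbf C)\mapsto\sum_m a_m\otimes b_m\otimes c_m$$

at $(\mathbf A,\mathbf A^*,\mathbf P)$ vanishes only on the $2M$-dimensional space of column rescalings. This excludes other decompositions nearby.

***Theorem 4:*** Let $P\ge4$ and $M\ge k\ge2$. Every $\mathbf A$ with $k_{\mathbf A}\ge k$ is locally identifiable for almost every $\mathbf P$ if and only if

$$M\le\frac{P}{P+1}(2k-1). \tag{10}$$

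*Proof:* See Appendix B. ■

## VII. NUMERICAL EXAMPLES

The table evaluates the bounds on $M$ for $K=k=33$.

| Subblocks $P$ | 4 | 6 | 8 | 10 | 16 | 32 |
|---|---|---|---|---|---|---|
| Condition (1) | 34 | 35 | 36 | 37 | 40 | 48 |
| Staircase loading, Theorem 2a) | 49 | 54 | 57 | 57 | 61 | 63 |
| Upper bound for universal loadings, (8) | 49 | 54 | 57 | 58 | 61 | 63 |

For instance, 57 users are served by eight subblocks. One user keeps a constant power, and seven groups of eight users raise their powers in turn. Condition (1) asks for 50 subblocks in this case. By Theorem 3, neither seven subblocks with 57 users nor eight subblocks with 58 users admit a universal loading.

This optimal loading has $k_{\mathbf P}=2$. A large Kruskal rank of the power matrix is therefore not the right design goal for worst-case identifiability.

## VIII. CONCLUSIONS

Kruskal's condition for the power-loaded covariance model has been extended to a deterministic condition on an echelon form of the power matrix. With $2q$ subblocks, staircase loading identifies all signature matrices of Kruskal rank at least $k$ for up to $\mu(k,q)$ users. This number is optimal for $k\equiv0,1,2\pmod q$ and within $q-3$ of optimal otherwise.

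The remaining gap, the optimum for odd $P$, and global identifiability under random loading between $\mu(k,q)$ and (10) are not settled here. Finite-sample accuracy has not been analyzed.

## APPENDIX A
## PROOF OF THEOREM 1

If $q=1$, then $M\le k_{\mathbf A}$ and $k_{\mathbf P}\ge2$, so (1) applies. For the other cases, we consider a general array

$$T=\sum_{m=1}^Ma_m\otimes b_m\otimes c_m,\qquad c_m\in E=\mathbb C^d,\quad d=q+q',\quad q,q'\ge2. \tag{11}$$

Theorem 1 will follow with $q'=q$.

Let $\mathbf D$ have columns $d_1,\dots,d_M$ in an $n$-dimensional space $F$. For $1\le j\le n$, put

$$W_j(\mathbf A,\mathbf D)=\sum_m a_m\otimes(d_m\wedge\Lambda^{j-1}F)\ \subset\ \mathbb C^K\otimes\Lambda^jF.$$

Its dimension is at most $M\binom{n-1}{j-1}$. We call $(\mathbf A,\mathbf D)$ *$j$-independent* if equality holds, that is, if the summands are nonzero and the sum is direct. This condition is open in $\mathbf D$. It is invariant under changes of basis in $F$ and under column scaling. Define

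$$Z_j(\mathbf A,\mathbf C)=\{[z]\in\mathbb P^{d-1}:(\mathbf A,\mathbf C_z)\text{ is not $j$-independent}\}.$$

We call $(\mathbf A,\mathbf C)$ *$q$-regular* if $Z_j$ is finite for $j<q$ and $Z_q$ has codimension at least two.

Since $W_j(\mathbf A,\mathbf C_z)\cong W_j(\mathbf A,\mathbf C)\wedge z$, membership in $Z_j$ is a closed algebraic condition on $(\mathbf C,[z])$. The dimension of projective fibers is upper semicontinuous. Hence, any upper bound on $\dim Z_j$ is a Zariski-open condition on $\mathbf C$, and so is $q$-regularity.

### A. Admissible Profiles Give Regularity

*Lemma 1:* If the columns of $\mathbf D$ are nonzero and any $j$ entries of its profile sum to at most $k_{\mathbf A}$, then $(\mathbf A,\mathbf D)$ is $j$-independent.

*Proof:* Multiply row $p$ by $\tau^p$, and divide each column of level $p$ by its last nonzero entry. As $\tau\to\infty$, such a column tends to $e_p$. By openness and invariance, it suffices to treat the limit matrix.

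Suppose that $\sum_ma_m\otimes\xi_m=0$ with $\xi_m\in d_m\wedge\Lambda^{j-1}F$. The coefficient of $e_{p_1}\wedge\dots\wedge e_{p_j}$ involves only the columns of levels $p_1,\dots,p_j$. The corresponding $a_m$ are independent, so this coordinate of every $\xi_m$ is zero. ■

*Lemma 2:* If $k_{\mathbf C}\ge2$ and the profile of $\mathbf C$ is $(q,k_{\mathbf A})$-admissible, then $(\mathbf A,\mathbf C)$ is $q$-regular.

*Proof:* Any $q-1$ of $s_2,\dots,s_d$ can be extended to $q$ of them that include $s_2$, so they sum to at most $k_{\mathbf A}-1$. Since $s_1\le1$, any $q$ entries of the whole profile sum to at most $k_{\mathbf A}$.

*1) The case $j<q$.* By the scaling in Lemma 1 and semicontinuity, we may assume that each column of level $p$ is $e_p$. Let $z$ have two nonzero entries $z_u$ and $z_v$. Use the images of the $e_p$, $p\ne u$, as a basis of $E_z$, with $e_v$ listed last. The image of $e_u$ has a nonzero last coordinate. Thus, the profile of $\mathbf C_z$ is obtained by merging levels $u$ and $v$.

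Any $j$ new levels comprise at most $q$ old ones, and Lemma 1 gives $[z]\notin Z_j$. Hence, $Z_j$ consists of coordinate points only.

*2) The case $j=q$.* We work with the original $\mathbf C$. Suppose that $Z_q$ contains a hypersurface. It then contains a curve in the projective plane spanned by $e_1,e_2,e_3$. This curve meets the line spanned by $e_1,e_2$ at some point $[z_0]$. Choose $z_i\to z_0$ with $[z_i]$ on the curve and different from every $[c_m]$.

Pick $e'\in\operatorname{span}(e_1,e_2)$ not proportional to $z_0$, and let $F$ have the ordered basis $e',e_3,\dots,e_d$. For large $i$, identify $E_{z_i}$ with $F$ by projection along $z_i$. Normalize the projected columns to unit length. Along a subsequence, they converge to the nonzero columns of a matrix $\mathbf D$.

A column not proportional to $z_0$ converges to a multiple of its projection along $z_0$, which leaves coordinates $3,\dots,d$ unchanged. At most one column is proportional to $z_0$. Its limit lies in $\operatorname{span}(e',e_3)$, because this column and all the $z_i$ lie in $\operatorname{span}(e_1,e_2,e_3)$. The profile of $\mathbf D$ is therefore

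$$(s_1+s_2,\,s_3,\,s_4,\dots,s_d)\quad\text{or}\quad(s_1+s_2-1,\,s_3+1,\,s_4,\dots,s_d).$$

In either case, admissibility and $s_1\le1$ show that any $q$ entries sum to at most $k_{\mathbf A}$. By Lemma 1, $(\mathbf A,\mathbf D)$ is $q$-independent. By openness, $[z_i]\notin Z_q$ for large $i$, which is a contradiction. ■

### B. Regularity Determines the Span of the Terms

We use the following form of the Buchsbaum–Eisenbud criterion [15], [17, Sec. 1.4]. Let

$$0\to F_q\xrightarrow{\varphi_q}F_{q-1}\to\cdots\xrightarrow{\varphi_1}F_0$$

be a complex of finite free modules over a Noetherian ring, and put $r_i=\sum_{l\ge i}(-1)^{l-i}\operatorname{rank}F_l$. The complex is exact at $F_1,\dots,F_q$ if and only if, for each $i\ge1$, the ideal of $r_i\times r_i$ minors of $\varphi_i$ has grade at least $i$. The unit ideal has infinite grade. In a polynomial ring over $\mathbb C$, the grade of a proper ideal is the codimension of its zero set.

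*Lemma 3:* Let $(\mathbf A,\mathbf C)$ be $q$-regular, and let $X\in\mathbb C^K\otimes E$. If

$$X_z\wedge\Lambda^{q-1}E_z\subset W_q(\mathbf A,\mathbf C_z) \tag{12}$$

for a Zariski-dense set of $z$, then $X\in W_1(\mathbf A,\mathbf C)=\operatorname{span}\{a_m\otimes c_m\}$.

*Proof:* Write $W_j=W_j(\mathbf A,\mathbf C)$, $W_0=0$, and $Q_j=(\mathbb C^K\otimes\Lambda^jE)/W_j$. Exterior powers of negative degree are zero. Right multiplication by $z$ gives a complex

$$0\to Q_0\xrightarrow{\partial_1(z)}Q_1\to\cdots\xrightarrow{\partial_q(z)}Q_q, \tag{13}$$

whose matrices are linear in $z$. This is the Bernstein–Gelfand–Gelfand construction [18, Ch. 7].

*1) Pointwise exactness.* We claim that (13) is exact at $Q_{j-1}$ when $[z]\notin Z_j$. Let $\xi\in\mathbb C^K\otimes\Lambda^{j-1}E$ satisfy

$$\xi\wedge z=\sum_ma_m\otimes(c_m\wedge\eta_m).$$

Reduce modulo $z$. By $j$-independence, $c_{m,z}\wedge\eta_{m,z}=0$ and $c_{m,z}\ne0$. Hence, $\eta_m=c_m\wedge\alpha_m+\beta_m\wedge z$ for some $\alpha_m,\beta_m\in\Lambda^{j-2}E$. It follows that $\xi-\sum_ma_m\otimes(c_m\wedge\beta_m)$ is annihilated by $z$, so it has the form $\gamma\wedge z$. This proves the claim.

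*2) Exactness over the polynomial ring.* Regard (13) as a complex of free modules over $S=\mathbb C[z_1,\dots,z_d]$. By 1), outside the cone over $Z_1\cup\dots\cup Z_j$, the rank of $\partial_j(z)$ is $\dim Q_{j-1}-\dim Q_{j-2}+\cdots$.

This cone has codimension at least $q-j+2$. For $j=q$, that is the hypothesis. For $j<q$, its codimension is at least $d-1\ge q+1$. Thus, with $\varphi_i=\partial_{q-i+1}$, the $i$th ideal of minors has grade at least $i+1$. By the criterion, the complex over $S$ is exact except at its last term.

Let $f\in S$ be nonconstant. Passing to $S/(f)$ lowers each grade by at most one, so the criterion applies there too. Consequently,

$$\operatorname{Tor}_1^S(\operatorname{coker}\partial_q,\,S/(f))=0,$$

which says that multiplication by $f$ is injective on $\operatorname{coker}\partial_q$. This cokernel is therefore torsion-free.

Note also that a constant vector in the image of any $\partial_j$ over $S$ is zero, as is seen by setting $z=0$.

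*3) The top degree.* Fix $\eta\in\Lambda^{q-1}E$, and let $\xi\in Q_q$ be the class of $X\wedge\eta$. By (12), $\xi\in\operatorname{im}\partial_q(z)$ for a dense set of $z$. Appending the column $\xi$ to $\partial_q$ thus leaves its generic rank unchanged. Hence, $\xi$ is torsion in $\operatorname{coker}\partial_q$. By 2), it lies in the image over $S$, and so $\xi=0$. We have shown that $X\wedge\Lambda^{q-1}E\subset W_q$.

*4) Descent.* Suppose that $X\wedge\Lambda^jE\subset W_{j+1}$, where $1\le j<q$. For $\eta\in\Lambda^{j-1}E$, the class of $X\wedge\eta$ in $Q_j$ is annihilated by $\partial_{j+1}(z)$ for all $z$. By 2), it lies in the image of $\partial_j$ over $S$, so it is zero. Thus, $X\wedge\Lambda^{j-1}E\subset W_j$. Descending to $j=1$ gives $X\in W_1$. ■

*Lemma 4:* In (11), let $(\mathbf A,\mathbf C)$ be $q$-regular and $(\mathbf B,\mathbf C)$ be $q'$-regular. Then, $\operatorname{im}\Phi_z=W_q(\mathbf A,\mathbf C_z)$ for generic $z$. Moreover, every decomposition $T=\sum_m\bar a_m\otimes\bar b_m\otimes\bar c_m$ with at most $M$ terms has exactly $M$ terms, and the $\bar a_m\otimes\bar c_m$ form a basis of $W_1(\mathbf A,\mathbf C)$.

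*Proof:* Take $[z]\notin Z_q(\mathbf A,\mathbf C)\cup Z_{q'}(\mathbf B,\mathbf C)$. We first show that the map

$$\beta\otimes\eta\mapsto\big(\beta(b_m)\,c_{m,z}\wedge\eta\big)_{m=1}^M$$

is onto $\bigoplus_m c_{m,z}\wedge\Lambda^{q-1}E_z$. Since $\dim E_z=q+q'-1$, every functional on this direct sum has the form $(\theta_m)\mapsto\sum_m\theta_m\wedge\zeta_m$ with $\zeta_m\in\Lambda^{q'-1}E_z$. If it vanishes on the image, then

$$\sum_mb_m\otimes(c_{m,z}\wedge\zeta_m)=0.$$

By $q'$-independence, each $c_{m,z}\wedge\zeta_m$ is zero, and so the functional is zero. The map is therefore onto, and (6) gives $\operatorname{im}\Phi_z=W_q(\mathbf A,\mathbf C_z)$.

This space has dimension $M\binom{d-2}{q-1}$. Computing $\Phi_z$ from the other decomposition shows that it lies in $W_q(\bar{\mathbf A},\bar{\mathbf C}_z)$. By counting dimensions, the other decomposition has $M$ terms, the two spaces coincide, and $(\bar{\mathbf A},\bar{\mathbf C}_z)$ is $q$-independent.

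The last property makes the $\bar a_m\otimes\bar c_m$ linearly independent, as one sees by multiplying a relation among them by $\Lambda^{q-1}E_z$. Each of them satisfies (12), so it lies in $W_1(\mathbf A,\mathbf C)$ by Lemma 3. That space has dimension at most $M$, so they form a basis. ■

### C. Uniqueness

*Lemma 5:* Under the hypotheses of Lemma 4, if $k_{\mathbf C}\ge2$, then (11) is unique.

*Proof:* Take another decomposition with at most $M$ terms, and a basis $X_1,\dots,X_M$ of $W_1(\mathbf A,\mathbf C)$. Lemma 4, applied to each of the two decompositions, gives

$$\sum_ie_i\otimes X_i=\sum_mu_m\otimes a_m\otimes c_m=\sum_m\bar u_m\otimes\bar a_m\otimes\bar c_m, \tag{14}$$

where $\mathbf U=[u_m]$ and $\bar{\mathbf U}=[\bar u_m]$ are invertible.

Since $\mathbf U$ is invertible, each $Z_j(\mathbf U,\mathbf C)$ consists of the points $[c_m]$ only. Thus, $(\mathbf U,\mathbf C)$ is $q'$-regular. Apply Lemma 4 to (14) with $q$ and $q'$ interchanged. It shows that the $\bar u_m\otimes\bar c_m$ form a basis of $\operatorname{span}\{u_m\otimes c_m\}$.

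The rank of $\sum_m\lambda_mu_mc_m^T$ equals the rank of $\{c_m:\lambda_m\ne0\}$. As $k_{\mathbf C}\ge2$, the only rank-one elements of this span are multiples of its generators. After reordering, $\bar u_m$ is therefore proportional to $u_m$. By (14), $\bar a_m\otimes\bar c_m$ is proportional to $a_m\otimes c_m$. The latter are independent, so the two decompositions of $T$ agree term by term. ■

To finish the proof of Theorem 1, take $q'=q$, $\mathbf B=\mathbf A^*$, and $\mathbf C=\mathbf{HP}$. By Lemma 2, both $(\mathbf A,\mathbf C)$ and $(\mathbf A^*,\mathbf C)$ are $q$-regular. By Lemma 5, (11) is unique. The matrices $a_m\otimes a_m^*$ are then independent, since otherwise $T$ would have a shorter decomposition.

Applying $\mathbf H$ to a decomposition of $\underline{\mathbf R}$ with at most $M$ terms gives a decomposition of $T$. It therefore has $M$ terms, and its first two factors agree with $a_m$ and $a_m^*$ up to order and scale. Independence of the $a_m\otimes a_m^*$ determines the third factors. ■

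## APPENDIX B
## PROOF OF THEOREM 4

With $t=2k-1-M$, condition (10) reads $M\le Pt$. If it fails, (7) has a nonzero solution for every $\mathbf P$. Proposition 1 then rules out local identifiability for ULA signatures.

Conversely, assume (10) and put $b_m=a_m^*$. Local identifiability says that the differential has its largest possible rank. It therefore suffices to find one complex $P\times M$ matrix $\mathbf C$ for which the solutions of

$$\sum_m\big(\dot a_m\otimes b_m\otimes c_m+a_m\otimes\dot b_m\otimes c_m+a_m\otimes b_m\otimes\dot c_m\big)=0 \tag{15}$$

are rescalings only. We specialize to a block-diagonal $\mathbf C$, in the manner of [19].

*1) Independent signatures.* Suppose that the $a_m$ are independent, the $b_m$ are independent, and the $c_m$ are nonzero and pairwise nonproportional. Extend the $a_m$ and the $b_m$ to bases. Write $\dot a_m=\sum_l\alpha_{lm}a_l$ and $\dot b_m=\sum_l\beta_{lm}b_l$.

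For distinct $l,m\le M$, the coefficient of $a_l\otimes b_m$ in (15) is $\alpha_{lm}c_m+\beta_{ml}c_l$, so both scalars vanish. The coefficients of the added basis vectors vanish as well. Finally, $\dot c_m=-(\alpha_{mm}+\beta_{mm})c_m$, so the solution is a rescaling. This settles the case $M=k$. From now on, $k<M\le2k-2$, and hence $k\ge3$.

*2) Choice of blocks.* Divide the $P$ rows into pairs, with one triple if $P$ is odd. Give a pair the capacity $\min(2t,k-1)$ and a triple the capacity $\min(3t,k-1)$.

By (10), $2M/P\le(4k-2)/5\le k-1$, so a pair has capacity at least $2M/P$. For $P\ge5$, we have $3M/P\le k-1/2$, so a triple has capacity at least $3M/P-1/2$. The total capacity is an integer, and it is therefore at least $M$.

Assign the users to the blocks within these capacities, and support each $c_m$ on the rows of its block. The set $S$ of users in a block satisfies $|S|\le k-1$. It can be split into sets $S_p$ of size at most $t$, one for each row $p$ of the block.

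*3) Decoupling.* Restrict (15) to the rows of one block, and let $y_m$ be the restriction of $\dot c_m$. Let $h$ be a functional that vanishes on $b_m$ for all $m\in S$. For a functional $f$, put

$$\sigma(f,h)=\sum_{m\notin S}f(a_m)h(b_m)\,y_m.$$

Applying $f\otimes h$ to (15) gives two families of equations:

- $\sigma(f,h)=0$ if $f(a_m)=0$ for all $m\in S$;
- $\sigma(f,h)\wedge c_i=0$ if $i\in S$ and $f(a_m)=0$ for all $m\in S\setminus\{i\}$.

We claim that, for generic $(c_i)_{i\in S}$, these equations force $y_m=0$ for all $m\notin S$. This is a Zariski-open condition, so we may check it at $c_i=e_p$ for $i\in S_p$.

The $a_m$ with $m\in S$ are independent. Hence, every $f$ that vanishes on the signatures in $S_p$ is a sum of functionals of the two kinds above with $i\notin S_p$. The $p$th coordinate of $\sigma(f,h)$ is therefore zero for every such $f$.

Fix $m_0\notin S$. The number of other users outside $S$ is

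$$M-|S|-1\le(k-1-|S_p|)+(k-1-|S|).$$

Since $k_{\mathbf A}\ge k$, we can choose $f$ and $h$ as required so that $f(a_m)h(b_m)$ vanishes for all these users but not for $m_0$. Thus, the $p$th coordinate of $y_{m_0}$ is zero, and the claim follows.

Choose the $c_i$ generically in every block. Then, each $\dot c_m$ is supported on the block of user $m$, and (15) splits into one equation per block. Each of these involves at most $k-1$ users and is covered by 1). ■
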